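\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}

\title{The largest root of randomized derivative polynomials:\\ a transition at $\beta\asymp(\log n)/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we locate the largest root of the polynomial obtained from a real-rooted polynomial of degree $n$ after about $\tau n$ randomized derivatives, where $0<\tau<1$ and the weights are Dirichlet with parameter $\beta/2$. Galligo and Najnudel showed that for fixed $\beta$, the limiting distribution of the roots is the same as for ordinary derivatives. This remains true whenever $n\beta\to\infty$, and in this range we determine exactly when the conclusion extends to the largest root.

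We assume that the initial roots are bounded, that their distribution tends to a measure $\mu$, that the largest one tends to $L=\max\supp\mu$, and that $\mu(\{L\})<\tau$. The largest root then has the same limit as for ordinary derivatives if and only if $n\beta/\log n\to\infty$. If $n\beta/(2\log n)\to b\in(0,\infty)$, it converges in probability to the solution $x<L$ of
$$b\int_L^\infty\Big(\frac{\tau}{w-x}-G_\mu(w)\Big)_+dw=1,$$
where $G_\mu$ is the Stieltjes transform of $\mu$. This point lies strictly outside the limiting support. We also compute, on the logarithmic scale, the number of outlying roots and the upper tail of the largest root.
\end{abstract}

\section{Introduction}

The critical points of a polynomial with simple roots $\lambda_1,\dots,\lambda_n$ are the zeros of $\sum_j 1/(z-\lambda_j)$. A randomized derivative is obtained by giving the terms of this sum random weights, following the Dirichlet distribution with all parameters equal to $\beta/2$. Galligo and Najnudel \cite{GN} considered $m=\lfloor n\tau\rfloor$ iterations of this operation, starting from bounded real roots whose empirical measure tends to $\mu$. They proved that for fixed $\beta$, the empirical measure of the remaining roots converges to a limit $\nu$ which does not depend on $\beta$.

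We ask how far this independence of $\beta$ goes. Convergence of empirical measures ignores any set of $o(n)$ roots, so it does not say where the root set ends. We show that the two questions have different thresholds. The empirical measure is insensitive to $\beta$ as soon as $n\beta\to\infty$, whereas the largest root requires $n\beta/\log n\to\infty$. Between these two scales, a vanishing proportion of the roots fills a macroscopic interval outside the support of $\nu$.

\subsection{Some recent results on iterated derivatives}

For ordinary derivatives, $\nu$ is a dilation of a free convolution power of $\mu$. This connection was found by Steinerberger \cite{St} and proven by Hoskins and Kabluchko \cite{HK} and by Arizmendi, Garza-Vargas and Perales \cite{AVP}. Bounds on the largest root of a high derivative follow from the barrier method, see Ravichandran \cite{Ra}.

The roots of the successive randomized derivatives form the $\beta$-corners process, also called the orbital beta process \cite{AN,Cu,GoM}. Its law of large numbers for fixed $\beta$ was also obtained by Cuenca and Xu \cite{CX}. When $n\beta$ has a finite positive limit, Benaych-Georges, Cuenca and Gorin \cite{BCG} found a different limiting measure. The condition $n\beta\to\infty$ is therefore the natural range for a comparison with ordinary derivatives.

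\subsection{Extreme eigenvalues of random matrices}

For $\beta=1,2$, the roots are eigenvalues of minors of an invariant random matrix. For these values of $\beta$, upper tails of largest eigenvalues can be computed by tilting with a rank one spherical integral. This method is due to Guionnet and Husson \cite{GH}. It was applied to sums of invariant matrices by Guionnet and Ma\"ida \cite{GuM}, and to sums and products by Mergny and Potters \cite{MP2}. Our first moment computation adapts their strategy, and we claim no novelty for the upper tail when $\beta=1,2$.

For $\beta\to0$, large deviations of the largest particle are known for ensembles with an explicit Coulomb gas density. Pakzad \cite{Pa} treated the Gaussian ensemble in a regime where $n\beta\gg\log n$, and further results are due to Wang and Zeng \cite{WZ}. No density of this form is available for the roots considered here when the initial polynomial is general. The transition we find resembles the appearance of outliers for Erd\H{o}s--R\'enyi graphs whose mean degree is of order $\log n$ \cite{ADK,TY}, with $n\beta$ in the role of the mean degree.

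\subsection{The transition}

Under the assumptions listed in the abstract, we prove that the expected number of roots above a level $x<L$ is
$$n\exp\Big(-\frac{n\beta}{2}\big(I(x)+o(1)\big)\Big),\qquad I(x)=\int_L^\infty\Big(\frac{\tau}{w-x}-G_\mu(w)\Big)_+dw .$$
This holds whenever $n\beta\to\infty$. When $n\beta$ is of order $\log n$, the factor $n$ competes with the exponential, so we cannot afford the polynomial losses which are harmless for fixed $\beta$. We also have to show that the roots predicted by the first moment are really present. This follows from a variance inequality, Proposition \ref{variance}, proven by an interlacing argument. To our knowledge, the threshold and the limit of the largest root are new for general initial polynomials.

The results have mirror images for the smallest root. We do not treat inner gaps of the support of $\nu$, nor initial polynomials with outliers above $L$.

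Section \ref{setting} contains the setting and the statements. The first moment is computed in Section \ref{firstmoment}, and the main theorem is deduced in Section \ref{mainproof}.

\subsection*{Notation}

We write $\lambda_{\max}(P)$ for the largest root of $P$, and we set $s_+=\max(s,0)$ and $s\wedge t=\min(s,t)$. For a compactly supported probability measure $\alpha$ and $z>\max\supp\alpha$, we put
$$U_\alpha(z)=\int\log(z-u)\,d\alpha(u),\qquad G_\alpha(z)=\int\frac{d\alpha(u)}{z-u}.$$

\section{The main setting}\label{setting}

Let $P_{n,0}$ be monic of degree $n$, with real roots. Let $\beta=\beta_n\in(0,\infty)$, and set
$$\theta=\beta/2,\qquad c=n\theta .$$
We denote by $\lambda^{(n,k)}$ the nondecreasing sequence of the roots of $P_{n,k}$, and by $\mu_{n,k}$ their empirical probability measure. The polynomials are defined by
$$P_{n,k+1}(z)=\sum_{j=1}^{n-k}\rho_j^{(n,k+1)}\prod_{i\ne j}\big(z-\lambda_i^{(n,k)}\big),\qquad 0\le k\le n-2,$$
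where the vectors $\rho^{(n,k)}$ are independent and Dirichlet distributed with all parameters $\theta$. Such a vector can be written $(\gamma_j/\sum_i\gamma_i)_j$. Here and below, the $\gamma_j$ are independent Gamma variables of parameter $\theta$.

By Cramer's rule, $P_{n,k+1}$ is the characteristic polynomial of the compression of $\operatorname{Diag}(\lambda^{(n,k)})$ to the hyperplane orthogonal to $(\sqrt{\gamma_j})_j$. Hence its roots are real and interlace those of $P_{n,k}$. By the min-max principle, for fixed weights they are nondecreasing functions of the roots of $P_{n,k}$.

We make the following assumptions throughout the paper.
\begin{itemize}
\item[(H1)] $c\to\infty$, and $m=m_n$ satisfies $m/n\to\tau\in(0,1)$.
\item[(H2)] The roots of $P_{n,0}$ are deterministic and lie in a fixed interval $[-A,A]$. Moreover, $\mu_{n,0}\to\mu$ weakly, and $\lambda_{\max}(P_{n,0})\to L:=\max\supp\mu$.
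\item[(H3)] $\mu(\{L\})<\tau$.
\end{itemize}
A condition like (H3) is needed for a transition: if $\mu(\{L\})>\tau$, interlacing forces $\lambda_{\max}(P_{n,m})\to L$ for any weights.

We use the following known result (\cite{HK}, \cite[Theorem 3.7]{AVP}). The empirical measure of the roots of the ordinary derivative $P_{n,0}^{(m)}$ converges to the dilation $\nu$ of $\mu^{\boxplus 1/(1-\tau)}$ by the factor $1-\tau$. By interlacing, changing $m$ by $o(n)$ does not affect this limit. The $R$-transforms satisfy $R_\nu(g)=R_\mu((1-\tau)g)$, which means that for large $w$,
\begin{equation}\label{free}
(1-\tau)\,G_\nu(H(w))=G_\mu(w),\qquad\text{where } H(w):=w-\frac{\tau}{G_\mu(w)} .
\end{equation}
We define
\begin{equation}\label{defI}
x_\infty=\inf_{w>L}H(w),\qquad I(x)=I_\tau(x)=\int_L^\infty\Big(\frac{\tau}{w-x}-G_\mu(w)\Big)_+dw\quad(x<L).
\end{equation}

\begin{proposition}\label{propI}
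We have $x_\infty=\max\supp\nu<L$. The function $I$ vanishes on $(-\infty,x_\infty]$, and it is an increasing bijection from $[x_\infty,L)$ onto $[0,\infty)$. For fixed $x<L$, $I_\tau(x)$ is continuous in $\tau$.
\end{proposition}

\begin{proof}
Let $h(w)=w-1/G_\mu(w)$, so that $H(w)=(1-\tau)w+\tau h(w)$. By (H3), $\mu$ is not a Dirac mass. With $G_k=\int(w-u)^{-k}d\mu(u)$, the Cauchy--Schwarz inequality gives
$$h'=1-G_2/G_1^2<0,\qquad h''=2(G_1G_3-G_2^2)/G_1^3>0 .$$
Since $1/G_\mu$ is positive and increasing, $h$ and $H$ extend continuously to $L$. The function $H$ is strictly convex and tends to infinity, so it reaches its minimum $x_\infty$ at a unique point $w_*\ge L$. For $x>x_\infty$, we write
$$\{w\ge L:H(w)\le x\}=[w_-(x),w_+(x)].$$
Then $w_-\le w_*<w_+$, the function $w_-$ is nonincreasing, and $w_+$ is real analytic. We have $H(w_+)=x$, and also $H(w_-)=x$ if $w_->L$.

The integrand in \eqref{defI} is positive exactly when $H(w)<x$. Hence $I$ is finite, and it is positive exactly when $x>x_\infty$. It is convex in $x$, like the integrand, and continuous in $\tau$ by dominated convergence. Since $(w-L)G_\mu(w)\to\mu(\{L\})<\tau$ as $w\downarrow L$, monotone convergence gives $I(x)\to\infty$ as $x\uparrow L$. This proves that $x_\infty<L$, and all the claims about $I$. For $x_\infty<x<L$, we record that
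\begin{equation}\label{Iformula}
I(x)=\tau\log\frac{w_+-x}{w_--x}-U_\mu(w_+)+U_\mu(w_-),\qquad I'(x)=\frac{\tau}{w_--x}-\frac{\tau}{w_+-x}.
\end{equation}
If $w_-=L$, then $H(L)<L$, so $G_\mu$ and $U_\mu$ have finite limits at $L$ and the formula makes sense.

Let $e=\max\supp\nu$. By \eqref{free} and analyticity, for $x>\max(e,x_\infty)$,
\begin{equation}\label{Gnu}
(1-\tau)G_\nu(x)=G_\mu(w_+(x))=\frac{\tau}{w_+(x)-x}.
\end{equation}
By the inversion formula, a Stieltjes transform has no real analytic continuation across the maximum of the support. Thus $e\le x_\infty$. Suppose that $e<x_\infty$. The function $\omega(x)=x+\tau/((1-\tau)G_\nu(x))$ is then analytic near $x_\infty$, with positive derivative. It equals $w_+$ on $(x_\infty,\infty)$, so $\omega(x_\infty)=w_*$. If $w_*>L$, the identity $H(\omega(x))=x$ contradicts $H'(w_*)=0$. If $w_*=L$, then $(1-\tau)G_\nu\circ\omega^{-1}$ continues $G_\mu$ across $L$, which is impossible. Hence $e=x_\infty$.
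\end{proof}

Integrating \eqref{Gnu}, and using $w_+(x)\sim x/(1-\tau)$ at infinity to find the constant, we get for $x>x_\infty$:
\begin{equation}\label{Unu}
(1-\tau)U_\nu(x)=U_\mu(w_+)-\tau\log(w_+-x)+\tau\log\tau+(1-\tau)\log(1-\tau).
\end{equation}

For $0<b<\infty$, let $x_b\in(x_\infty,L)$ be the solution of $I(x_b)=1/b$, and let $x_0=L$. As $b$ goes from $0$ to $\infty$, the point $x_b$ decreases continuously from the edge of $\mu$ to the edge of $\nu$. We can now state our main result.

\begin{theorem}\label{th1}
Assume {\rm(H1)--(H3)}, and suppose that $n\beta/(2\log n)\to b\in[0,\infty]$.
\begin{itemize}
\item[(i)] $\lambda_{\max}(P_{n,m})\to x_b$ in probability, and almost surely if $b=\infty$.
\item[(ii)] For $x<x_b$, we have $\frac{2}{n\beta}\log\mu_{n,m}([x,\infty))\to-I(x)$ in probability.
\item[(iii)] If $b>0$ and $x<L$, then $\frac{2}{n\beta}\log\Pp(\lambda_{\max}(P_{n,m})\ge x)\to-(I(x)-1/b)_+$.
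\end{itemize}
\end{theorem}

For finite $b$ and $x_\infty\le x<x'\le x_b$, part (ii) shows that $[x,x')$ contains $n^{1-bI(x)+o(1)}$ roots with high probability. The outliers therefore fill the whole interval $[x_\infty,x_b]$. Every fixed $\beta>0$ falls under the case $b=\infty$.

\begin{corollary}\label{cor}
Under {\rm(H1)--(H3)}, $\mu_{n,m}\to\nu$ almost surely. However,
$$\lambda_{\max}(P_{n,m})-\lambda_{\max}\big(P_{n,0}^{(m)}\big)\longrightarrow0\quad\text{in probability}$$
if and only if $n\beta/\log n\to\infty$.
\end{corollary}

Theorem \ref{th1} relies on the following estimate, in which $n\beta$ may tend to infinity at any speed.

\begin{theorem}\label{th2}
Under {\rm(H1)--(H3)}, for every $x<L$,
$$\frac{2}{n\beta}\log\E\big[\mu_{n,m}([x,\infty))\big]\longrightarrow-I(x).$$
\end{theorem}

Here are two examples, computed from \eqref{Iformula}. If $P_{n,0}(z)=(z+1)^{\lfloor n/2\rfloor}(z-1)^{\lceil n/2\rceil}$ and $\tau>1/2$, then $x_\infty=2\sqrt{\tau(1-\tau)}$, and $x_b$ is given by
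$$\int_{x_\infty}^{x_b}\frac{\sqrt{s^2-x_\infty^2}}{1-s^2}\,ds=\frac1b .$$
If $\mu$ is the semicircle law on $[-2,2]$, as for rescaled Hermite polynomials, then $x_\infty=2\sqrt{1-\tau}$ and
$$I'(x)=\begin{cases}\sqrt{x^2-x_\infty^2}, & x_\infty\le x\le2-\tau,\\[2mm]
\dfrac{\tau}{2-x}-\dfrac{x-\sqrt{x^2-x_\infty^2}}{2}, & 2-\tau\le x<2.\end{cases}$$

\section{Proof of Theorem \ref{th2}}\label{firstmoment}

We will compute one rare event in two ways, from the roots of $P_{n,0}$ and from those of $P_{n,m}$. We first check that atypical values of $\mu_{n,m}$ are negligible on the scale $e^{-c}$. The argument is the telescoping of \cite[Section 3]{GN}, combined with an exponential bound.

\begin{proposition}\label{bulk}
For every weak neighborhood $\mathcal U$ of $\nu$, there is $\kappa>0$ such that $\Pp(\mu_{n,m}\notin\mathcal U)\le e^{-\kappa cn}$ for $n$ large enough.
\end{proposition}

\begin{proof}
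Fix $z>A+1$, and set $C=2A+1$ and $d=n-m$. For $0\le k\le m$, let $R_k$ be the value at $z$ of the $(m-k)$-th derivative of $P_{n,k}$, normalized to be monic. For $k<m$, linearity of differentiation gives
$$R_{k+1}=\sum_j\rho_j^{(n,k+1)}X_j,\qquad R_k=\frac1{n-k}\sum_jX_j .$$
Here $\binom{n-k-1}{d}X_j$ is the elementary symmetric polynomial of degree $d$ in the numbers $z-\lambda_i^{(n,k)}$, $i\ne j$. The ratio of two such numbers is at most $C$, so $X_j\le CX_{j'}$ for all $j,j'$. Thus $R_{k+1}/R_k=\sum_ja_j\rho_j^{(n,k+1)}$, where the $a_j$ are determined by $P_{n,k}$, lie in $[1/C,C]$, and have average $1$.

Let $0<\delta<1$ and $t=\delta/(2(C+2)^2)$. We have $-\log(1-s)\le s+s^2$ for $|s|\le1/2$. Hence, given the first $k$ steps, the probability that $R_{k+1}/R_k>1+\delta$ is
$$\Pp\Big(\sum_j\gamma_j(a_j-1-\delta)>0\Big)\le\prod_j\big(1-t(a_j-1-\delta)\big)^{-\theta}\le e^{-\theta dt\delta/2}.$$
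The same bound holds for $R_{k+1}/R_k<1-\delta$. Call a step bad if one of these two events occurs. For large $n$, the probability of having at least $\delta n$ bad steps is at most $2^n(2e^{-\theta dt\delta/2})^{\delta n}$. Since $\theta d\sim(1-\tau)c\to\infty$, this is at most $e^{-\kappa'cn}$ for some $\kappa'>0$.

Now $|\log(R_{k+1}/R_k)|$ is at most $C$ for a bad step, and at most $C\delta$ otherwise. Outside the event above, we therefore have $|\log R_m-\log R_0|\le2C\delta n$. Moreover, $d^{-1}\log R_m=U_{\mu_{n,m}}(z)$ and $d^{-1}\log R_0\to U_\nu(z)$.

The continuous maps $\alpha\mapsto U_\alpha(z)$, $z>A+1$, separate the probability measures on $[-A,A]$. By compactness, $\alpha\in\mathcal U$ as soon as finitely many of them are close enough to their values at $\nu$. A union bound, with $\delta$ small, concludes the proof.
\end{proof}

For $u\in\mathbb R^N$, define the Dirichlet mean $Y(u)=\sum_jD_ju_j$, where $D$ is Dirichlet with all parameters $\theta$, and independent of everything else. For $\beta=1,2$, it is a diagonal entry of an invariant matrix with spectrum $u$. The following invariance is known for the $\beta$-corners process \cite{AN,Cu}. We give a short proof based on classical identities for Dirichlet averages \cite{Ca}. Their role for small $\beta$ is discussed in \cite{BCG,MP1}.

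\begin{proposition}\label{invariance}
The variables $Y(\lambda^{(n,m)})$ and $Y(\lambda^{(n,0)})$ have the same law.
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_N>0$ and $S=\theta N$. We compute $\E\exp(-\sum_j\gamma_j(v_j-1))$ directly, and then using the independence of $\sum_j\gamma_j$ and the normalized vector. This gives
\begin{equation}\label{MK}
\E\big[Y(v)^{-S}\big]=\prod_jv_j^{-\theta}.
\end{equation}
Apply this to $(s+v_j)_j$ and integrate in $s$. For $0<p<S$, with $B$ the Beta function,
$$\E\big[Y(v)^{-p}\big]=\frac1{B(p,S-p)}\int_0^\infty s^{S-p-1}\prod_j(s+v_j)^{-\theta}ds .$$
The substitution $s\mapsto1/s$ then yields
$$\E\big[Y(v)^{-p}\big]=\prod_jv_j^{-\theta}\;\E\Big[\Big(\sum_jD_j/v_j\Big)^{-(S-p)}\Big].$$
Take $v_j=z-\lambda_j$ with $z$ large, and $p=\theta(N-1)$. The right-hand side is $\E[Q(z)^{-\theta}]$, where $Q$ is the randomized derivative of $\prod_j(z-\lambda_j)$. If $\lambda'$ denotes the roots of $Q$, then \eqref{MK} in dimension $N-1$ gives
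$$\E\big[(z-Y(\lambda))^{-p}\big]=\E\big[(z-Y(\lambda'))^{-p}\big].$$
Expanding at $z=\infty$, we see that the bounded variables $Y(\lambda)$ and $Y(\lambda')$ have the same moments. The result follows by iteration.
\end{proof}

The next step is to see how the tail of $Y(u)$ depends on the outlying coordinates of $u$. For a probability measure $\alpha$ on $[-A,A]$ and $r>y$, let
$$K_\alpha(r,y)=\sup_{0\le t<1/(r-y)}\int\log\big(1-t(u\wedge r-y)\big)\,d\alpha(u).$$
This quantity is finite. Replacing $t$ by $(1-\varepsilon)t$ lowers the integral by at most $|\log(1-\varepsilon)|$. Hence $K_\alpha(r,y)$ is the uniform limit of the suprema over $t\le(1-\varepsilon)/(r-y)$, and it is continuous in $r>y$. If $r\ge\max\supp\alpha$, the substitution $z=y+1/t$ gives
\begin{equation}\label{Kz}
K_\alpha(r,y)=\sup_{z>r}\big(U_\alpha(z)-\log(z-y)\big).
\end{equation}
In the following bounds, the proportion of outliers enters linearly, and no power of $N$ is lost when $\theta$ is small.

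\begin{proposition}\label{tails}
Consider a sequence of deterministic vectors $u\in[-A,A]^N$, with $N=N_n$ and $S:=\theta N\to\infty$, whose empirical measures $\alpha_n$ converge to $\alpha$.
\begin{itemize}
\item[(a)] For fixed $r>y$,
$$\Pp(Y(u)>y)\ge\alpha_n([r,\infty))\,e^{-S(K_\alpha(r,y)+o(1))}.$$
\item[(b)] Fix $J\ge0$ and $\max(y,\max\supp\alpha)<r_0<\dots<r_J$. If all the coordinates of $u$ are at most $r_J$, then
$$\Pp(Y(u)>y)\le e^{-S(K_\alpha(r_0,y)+o(1))}+\sum_{j=1}^J\alpha_n([r_{j-1},\infty))\,e^{-S(K_\alpha(r_j,y)+o(1))}.$$
\end{itemize}
\end{proposition}

\begin{proof}
(a) Raising the $i$-th parameter of $D$ from $\theta$ to $\theta+1$ multiplies its density by $ND_i$. Since $\sum_iD_i=1$, the law of $D$ is the average of these $N$ laws. If $\eta$ is an independent standard exponential variable, we deduce that
$$\Pp(Y(u)>y)=\frac1N\sum_{i=1}^N\Pp\Big(\sum_j\gamma_j(u_j-y)+\eta(u_i-y)>0\Big).$$
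Let $v_j=u_j\wedge r-y$, $Z=\sum_j\gamma_jv_j$ and $T=1/(r-y)$. Keeping only the indices for which $u_i\ge r$, we obtain
$$\Pp(Y(u)>y)\ge\alpha_n([r,\infty))\,\E\big[1\wedge e^{TZ}\big].$$
For $0\le t<T$, let $\varphi(t)$ be the integral in the definition of $K_\alpha(r,y)$. It is concave in $t$, and $\E[e^{tZ}]=e^{-S(\varphi(t)+o(1))}$. Under the probability measure with density proportional to $e^{tZ}$, the variables $(1-tv_j)\gamma_j$ are independent Gamma variables of parameter $\theta$. Under this measure, $Z/S$ has mean $-\varphi'(t)+o(1)$ and variance $\mathcal O(1/S)$. Hence
$$\liminf_{n\to\infty}\frac1S\log\E\big[1\wedge e^{TZ}\big]\ge-\varphi(t)+t\varphi'(t)-T\,(\varphi'(t))_+ .$$
If $\varphi$ reaches its supremum at some $t\in[0,T)$, the last two terms vanish at this point. Otherwise, $0\le\varphi'(t)\le\varphi'(0)$ for all $t$, and we let $t\uparrow T$. In both cases we get the lower bound $-K_\alpha(r,y)$.

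(b) Let $Z_j=\sum_{i:u_i\le r_j}\gamma_i(u_i-y)$. This sequence is nondecreasing, and the event $Y(u)>y$ is the event $Z_J>0$. On this event, let $j$ be the first index such that $Z_j>j-J$. Then $Z_j>-J$, and if $j\ge1$ we also have $Z_j-Z_{j-1}>1$. Therefore, for fixed $t_j\in[0,1/(r_j-y))$,
$$\Pp(Y(u)>y)\le\E\big[e^{t_0(Z_0+J)}\big]+\sum_{j=1}^J\E\big[(Z_j-Z_{j-1})\,e^{t_j(Z_j+J)}\big].$$
The $j$-th term of the sum equals
$$e^{t_jJ}\,\E\big[e^{t_jZ_j}\big]\sum_{i:\,r_{j-1}<u_i\le r_j}\frac{\theta(u_i-y)}{1-t_j(u_i-y)}.$$
The sum over $i$ is at most a constant times $S\,\alpha_n([r_{j-1},\infty))$. Since $r_j>\max\supp\alpha$, we also have
$$\frac1S\log\E\big[e^{t_jZ_j}\big]\longrightarrow-\int\log\big(1-t_j(u-y)\big)\,d\alpha(u).$$
It remains to note that $S=e^{o(S)}$ and to optimize each $t_j$.
\end{proof}

We apply Proposition \ref{tails} to $\lambda^{(n,0)}$ and $y<L$. In (a), we take $r<L$, so that $\mu_{n,0}([r,\infty))$ is bounded away from zero for large $n$. In (b), we take $J=0$ and $r_0>L$, which is allowed by (H2). Letting $r$ and $r_0$ tend to $L$, and using Proposition \ref{invariance}, we find
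\begin{equation}\label{Ytail}
\Pp\big(Y(\lambda^{(n,m)})>y\big)=e^{-c(K_\mu(L,y)+o(1))}.
\end{equation}
We now choose $y$ in such a way that this event detects the roots of $P_{n,m}$ near a given point $a$.

\begin{proposition}\label{duality}
Let $a\in(x_\infty,L)$, define $y$ by $a=(1-\tau)w_-(a)+\tau y$, and let $r_*=\max(x_\infty,y)$. For $r>r_*$, put
$$f(r)=(1-\tau)\big(U_\nu(r)-\log(r-y)\big).$$
Then $r_*<a$, the function $f$ is decreasing, and $f(r)=(1-\tau)K_\nu(r,y)$. The function $I+f$ is strictly decreasing on $(r_*,a]$ and strictly increasing on $[a,L)$, and
$$I(a)+f(a)=K_\mu(L,y).$$
\end{proposition}

\begin{proof}
Let $w=w_-(a)$. Since $w\ge L>a$, we have $y<a$. The inequality $H(w)\le a$ reads $h(w)\le y$, with equality if $w>L$. The derivative of $U_\mu(z)-\log(z-y)$ has the sign of $h(z)-y$, and $h$ is decreasing. Hence \eqref{Kz} gives
\begin{equation}\label{Kmu}
K_\mu(L,y)=U_\mu(w)-\log(w-y).
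\end{equation}
By \eqref{Gnu},
$$f'(r)=\frac{\tau}{w_+(r)-r}-\frac{1-\tau}{r-y}.$$
This has the sign of $r-(1-\tau)w_+(r)-\tau y=\tau(h(w_+(r))-y)$, which is negative because $w_+(r)>w$. So $f$ is decreasing, and \eqref{Kz} gives $f(r)=(1-\tau)K_\nu(r,y)$.

By \eqref{Iformula}, for $r_*<r<L$,
$$(I+f)'(r)=\frac{\tau}{w_-(r)-r}-\frac{1-\tau}{r-y}.$$
This is strictly increasing in $r$. It vanishes at $a$, because $w-a=\tau(w-y)$ and $a-y=(1-\tau)(w-y)$. Finally, \eqref{Iformula} and \eqref{Unu} give
$$I(a)+f(a)=U_\mu(w)-\tau\log\frac{w-a}{\tau}-(1-\tau)\log\frac{a-y}{1-\tau},$$
which is the right-hand side of \eqref{Kmu}.
\end{proof}

We can now prove Theorem \ref{th2}. Let $M_n(x)=\E[\mu_{n,m}([x,\infty))]$. By Proposition \ref{bulk}, there are neighborhoods $\mathcal U_n$ shrinking to $\nu$ such that $q_n=\Pp(\mu_{n,m}\notin\mathcal U_n)$ satisfies $c^{-1}\log q_n\to-\infty$. We apply Proposition \ref{tails} conditionally on $\lambda^{(n,m)}$, with $S=\theta(n-m)\sim(1-\tau)c$. Since it holds for every sequence of vectors with empirical measures in $\mathcal U_n$, its error terms are uniform over such vectors.

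Fix $a\in(x_\infty,L)$, take $y$, $r_*$ and $f$ as in Proposition \ref{duality}, and write $K=K_\mu(L,y)$.

\medskip\noindent\emph{Upper bound.} By \eqref{Ytail} and Proposition \ref{tails}(a) with $r=a$,
$$e^{-c(K+o(1))}\ge(M_n(a)-q_n)\,e^{-c(f(a)+o(1))}.$$
Since $K-f(a)=I(a)$, we obtain
\begin{equation}\label{upper}
\limsup_{n\to\infty}c^{-1}\log M_n(a)\le-I(a).
\end{equation}
This bound is trivial for $a\le x_\infty$. By monotonicity of $M_n$, it also holds for $a\ge L$ if we set $I=\infty$ there.

\medskip\noindent\emph{Lower bound.} Take $\varepsilon>0$ with $r_*<a-\varepsilon<a+\varepsilon<L$. By Proposition \ref{duality}, for all small enough $\delta>0$,
\begin{equation}\label{away}
I(r)+f(r)>K+2\delta\qquad\text{whenever } r>r_*\text{ and }|r-a|\ge\varepsilon .
\end{equation}
There is $r_0\in(r_*,a-\varepsilon)$ with $f(r_0)>K$. Indeed, if $y>x_\infty$, then $f(r)\to\infty$ as $r\downarrow r_*$. Otherwise $I(r)\to0$ as $r\downarrow r_*$, and we use \eqref{away}.

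Choose $r_0<r_1<\dots<r_J$ with $r_J\ge A$ and $f(r_{j-1})-f(r_j)\le\delta$ for all $j$. By \eqref{Ytail} and Proposition \ref{tails}(b),
$$e^{-c(K+o(1))}\le q_n+e^{-cf(r_0)}+\sum_{j=0}^{J-1}M_n(r_j)\,e^{-c(f(r_j)-\delta)}.$$
The first two terms are exponentially smaller than the left-hand side. By \eqref{upper} and \eqref{away}, so are the terms with $|r_j-a|\ge\varepsilon$. Each remaining term is at most $M_n(a-\varepsilon)e^{-c(f(a+\varepsilon)-\delta)}$. For $x\le a-\varepsilon$, it follows that
$$\liminf_{n\to\infty}c^{-1}\log M_n(x)\ge-K+f(a+\varepsilon)-\delta .$$
Letting $\delta$ and then $\varepsilon$ tend to zero, we get the lower bound $-I(a)$ for every $x<a$. We conclude by letting $a\downarrow\max(x,x_\infty)$. \qed

\section{Proof of Theorem \ref{th1}}\label{mainproof}

Fix $x<L$, and let $N_k$ be the number of roots of $P_{n,k}$ in $[x,\infty)$, counted with multiplicity. By interlacing, $N_k$ is nonincreasing in $k$. The following inequality bounds its variance by its mean rate of decrease.

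\begin{proposition}\label{variance}
For all $\beta>0$ and $1\le k\le n-1$,
$$\Var(N_k)\le k\,\big(\E[N_{k-1}]-\E[N_k]\big).$$
\end{proposition}

\begin{proof}
For a nondecreasing sequence $\lambda$ of more than $r$ points, let $g_r(\lambda)$ be the expected number of roots in $[x,\infty)$ after $r$ randomized derivatives, starting from the roots $\lambda$. We claim that if $\lambda$ has $p\ge r+2$ points and $\tilde\lambda$ has $p-1$ points, with $\lambda_j\le\tilde\lambda_j\le\lambda_{j+1}$ for all $j$, then
\begin{equation}\label{sandwich}
g_r(\lambda)-1\le g_r(\tilde\lambda)\le g_r(\lambda).
\end{equation}

For the upper bound, assume only that $\tilde\lambda_j\le\lambda_{j+1}$ for all $j$. Perform one step from $\lambda$ with the variables $\gamma_1,\dots,\gamma_p$, and one step from $\tilde\lambda$ with $\gamma_2,\dots,\gamma_p$. The new sequences satisfy the same inequalities. Indeed, by monotonicity it suffices to check this for $\tilde\lambda=(\lambda_2,\dots,\lambda_p)$. Let $v=(\sqrt{\gamma_j})_{j\le p}$, and let $e_1$ be the first basis vector. The new sequences are then the spectra of the compressions of $\operatorname{Diag}(\lambda)$ to $v^\perp$ and to its hyperplane $v^\perp\cap e_1^\perp$, so they interlace.

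We repeat this coupling $r$ times, with fresh variables at each step. At the end, the shorter sequence has no more points in $[x,\infty)$ than the longer one, which gives the upper bound. In the same way, using $\gamma_1,\dots,\gamma_{p-1}$ for $\tilde\lambda$ preserves the inequalities $\lambda_j\le\tilde\lambda_j$, which gives the lower bound. This proves \eqref{sandwich}.

The sequence $(g_{k-i}(\lambda^{(n,i)}))_{0\le i\le k}$ is a martingale which starts at $\E[N_k]$ and ends at $N_k$. For $i<k$, let
$$\Delta_i=g_{k-i-1}(\lambda^{(n,i)})-g_{k-i-1}(\lambda^{(n,i+1)}).$$
We have $0\le\Delta_i\le1$ by \eqref{sandwich}, and $\E[\Delta_i]=\E[N_{k-1}]-\E[N_k]$ by the Markov property. The first term of $\Delta_i$ is known after $i$ steps. Thus, given these steps, the next increment of the martingale has the same variance as $\Delta_i$. Consequently,
$$\Var(N_k)\le\sum_{i=0}^{k-1}\E[\Delta_i^2]\le\sum_{i=0}^{k-1}\E[\Delta_i]=k\,\big(\E[N_{k-1}]-\E[N_k]\big).$$
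\end{proof}

We turn to Theorem \ref{th1}. By Theorem \ref{th2},
\begin{equation}\label{mean}
\E[N_m]=n\,e^{-c(I(x)+o(1))}.
\end{equation}
Markov's inequality gives the upper bounds in (ii) and (iii). If $b>0$ and $x>x_b$, then \eqref{mean} tends to zero, and it is summable in $n$ if $b=\infty$. This gives the upper bound in (i) for $b>0$. For $b=0$, it follows from $\lambda_{\max}(P_{n,m})\le\lambda_{\max}(P_{n,0})$. It remains to prove the lower bounds.

\medskip\noindent\emph{The case $b=\infty$.} By Proposition \ref{bulk} and the Borel--Cantelli lemma, $\mu_{n,m}\to\nu$ almost surely. Since $x_\infty=\max\supp\nu$, this gives the lower bounds in (i) and (ii). The lower bound in (iii) follows from Theorem \ref{th2} and the inequality $\Pp(N_m\ge1)\ge\E[\mu_{n,m}([x,\infty))]$.

\medskip\noindent\emph{The case $b<\infty$.} Let $\tau<\tau'<1$ and $m'=\lfloor n\tau'\rfloor$. Our assumptions also hold for $m'$ and $\tau'$, so
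\begin{equation}\label{later}
\E[N_{m'}]=n\,e^{-c(I_{\tau'}(x)+o(1))}=n^{1-bI_{\tau'}(x)+o(1)}.
\end{equation}
The product of the ratios $\E[N_{k-1}]/\E[N_k]$ over $m<k\le m'$ is therefore at most a fixed power of $n$. The number of factors is of order $n$, so there is a deterministic $k\in(m,m']$ for which the ratio is $1+\mathcal O((\log n)/n)$. For this $k$, Proposition \ref{variance} gives a constant $C$, independent of $n$, such that
\begin{equation}\label{varlog}
\Var(N_k)\le C(\log n)\,\E[N_k].
\end{equation}
Moreover, $N_m\ge N_k$ and $\E[N_k]\ge\E[N_{m'}]$.

If $x<x_b$, then $bI_{\tau'}(x)<1$ for $\tau'$ close to $\tau$. By \eqref{later}, \eqref{varlog} and Chebyshev's inequality,
$$\Pp\Big(N_m<\frac12\E[N_{m'}]\Big)\le\frac{4C\log n}{\E[N_{m'}]}\longrightarrow0 .$$
This gives the lower bound in (i). It also gives the lower bound in (ii), by using the first equality in \eqref{later} and letting $\tau'\downarrow\tau$.

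For any $x<L$, the Cauchy--Schwarz inequality and \eqref{varlog} yield
$$\Pp(N_m\ge1)\ge\frac{\E[N_k]^2}{\E[N_k^2]}\ge\Big(1+\frac{C\log n}{\E[N_{m'}]}\Big)^{-1}=n^{-(bI_{\tau'}(x)-1)_++o(1)}.$$
Letting $\tau'\downarrow\tau$ gives the lower bound in (iii), which completes the proof of Theorem \ref{th1}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
The almost sure convergence of $\mu_{n,m}$ follows from Proposition \ref{bulk}.

For fixed $n$, the weights become uniform as $\beta\to\infty$, so $\lambda_{\max}(P_{n,m})$ tends in probability to $\lambda_{\max}(P_{n,0}^{(m)})$. Applying Theorem \ref{th1}(i) to a sequence $\beta_n$ which grows fast enough, we get $\lambda_{\max}(P_{n,0}^{(m)})\to x_\infty$.

If $n\beta/\log n\to\infty$, then $\lambda_{\max}(P_{n,m})$ has the same limit. Otherwise, $n\beta/(2\log n)$ tends to some finite $b$ along a subsequence. Along this subsequence, $\lambda_{\max}(P_{n,m})\to x_b>x_\infty$ in probability.
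\end{proof}

\end{document}
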